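# Symmetrized phase retrieval: retrieval precedes trivialization by at least a power of 1/log N

Claude

*Autonomous unpublished manuscript*

## Abstract

In symmetrized phase retrieval, gradient flow finds the teacher with fewer samples than are needed to remove the spurious minima. The two thresholds have been predicted to merge as the dimension $N$ grows. We ask how fast this can happen. The geometry near a spurious minimum suggests that the critical initial overlap vanishes as a square root, which would close the gap like a power of $1/N$. We prove that this is false for the Gaussian model. The gap is at least $(\log N)^{-\kappa}$, for an absolute constant $\kappa$. Inside this window, at distance $x$ from trivialization, the critical overlap is at most $\exp(-x^{-1/\kappa})$, down to polynomially small $x$. An exact identity expresses the growth of the overlap as the time integral of the excess loss. We then show that the excess loss cannot decay as fast as the inverse of time, on time scales that grow with $N$. The proof uses no replica ansatz and no overlap-gap assumption.

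## 1 Introduction

Sample thresholds for non-convex learning are usually computed in infinite dimension and tested in finite dimension. Comparing the two requires the size of the finite-dimensional correction. A power-law correction can be extrapolated away, but a logarithmic one may dominate every feasible simulation.

Anonymous (2027) introduced a model in which this issue is especially clean. Each phase-retrieval sample is paired with its reflection through the teacher axis, which confines all spurious minima to the plane of zero overlap. Their simulations show a dynamical threshold $\alpha_{\rm GD}(N)$ well below the trivialization threshold $\alpha_{\rm triv}(N)$. They explain the gap by comparing the initial overlap, of order $N^{-1/2}$, with a critical overlap $R_c$. A replica-symmetric calculation then predicts that both thresholds tend to about $26.86$. Neither the rate of this convergence nor the way $R_c$ vanishes is determined there.

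The closest earlier work is Bonnaire et al. (2025), on unsymmetrized phase retrieval with a normalized loss. Building on Sarao Mannelli et al. (2020), they argue non-rigorously that a transient instability amplifies the overlap and causes logarithmic finite-size effects. Kac–Rice calculations describe the minima rather than their basins (Maillard et al., 2026; Montanari & Saeed, 2026). Rigorous dynamical mean-field theory (Celentano et al., 2021) and the sharp energy bounds for spin-glass dynamics (Huang & Sellke, 2022; Sellke, 2024) concern times independent of $N$. Such times are too short for a random overlap to become macroscopic. We know of no earlier proof that the gap between these two thresholds is at least logarithmic.

Our contributions are:

- We prove $\alpha_{\rm triv}(N)-\alpha_{\rm GD}(N)\ge(\log N)^{-\kappa}$ for the exact gradient flow of the original model.
- We show that, near trivialization, the critical overlap is smaller than every power of the width of the deepest spurious well.
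- We prove that, at bounded sample ratios, the loss on the symmetry plane approaches its minimum more slowly than the inverse of time.

## 2 Model setup

Write the student as $\boldsymbol w=\sqrt N(R,v)$, where $R$ is the teacher overlap, $v\in\mathbb R^n$ and $n=N-1$. The $M=\alpha N$ samples have teacher components $Z\in\mathbb R^M$ and transverse components $X\in\mathbb R^{M\times n}$, all independent standard Gaussians. Let $h=Xv$, and let $\langle\cdot\rangle$ be the average over samples. The symmetrized loss is

$$L(R,v)=V(1-R^2)^2-2(1-3R^2)m_2+m_4, \tag{1}$$

where $V=\langle Z^4\rangle$, $m_2=\langle Z^2h^2\rangle$ and $m_4=\langle h^4\rangle$. In the rescaled time $\tau=t/N$, gradient flow is $(\dot R,\dot v)=-\nabla L$. It *retrieves* if it converges to $(\pm1,0)$, and *fails* otherwise.

On the symmetry plane the loss is

$$L_0(v)=\langle \ell(h,Z)\rangle,\qquad \ell(h,Z)=(h^2-Z^2)^2,$$

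and we set $\mathcal E=\min L_0$. At a critical point on the plane, $\lambda_R=-\partial_R^2L$ is the growth rate of the overlap.

Among ratios $M/N\ge1$, let $\alpha_{\rm triv}(N)$ be the smallest at which spurious minima are absent with probability at least $1/2$. Let $\alpha_{\rm GD}(N)$ be the largest at which the flow from $\boldsymbol w_0\sim\mathcal N(0,I_N)$ fails with probability at least $1/2$, or $1$ if there is none. Trivialization here refers to all minima, whether or not a trajectory finds them.

Throughout, $N$ is large, $c,C>0$ are constants that may change between lines, and $[x]_b=\max(-b,\min(x,b))$.

## 3 Results

**Theorem 1 (Finite-size gap).** *There are absolute constants $\kappa,c>0$ with the following property. Let $\log N\le A\le N^c$. Let the initial condition be independent of the data, with $R_0^2+|v_0|^2\le4$ and $|R_0|\ge e^{-A}$.*

1. *If $\alpha\ge\alpha_{\rm triv}(N)-A^{-\kappa}$, the flow retrieves with probability at least $1-N^{-1/6}$.*
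2. *There is an interval of ratios, of length at least $A^{-\kappa}$, at each of which the following has probability at least $1-N^{-1/6}$: the flow retrieves, and the loss has a spurious minimum with $\lambda_R\le-A^{-\kappa}$.*

A Gaussian initialization has $|R_0|\ge1/N$ with probability tending to one. Taking $A=\log N$ gives

$$\alpha_{\rm triv}(N)-\alpha_{\rm GD}(N)\ \ge\ (\log N)^{-\kappa}. \tag{2}$$

Larger $A$ bounds the critical overlap, at which the retrieval probability is one half:

$$R_c\big(\alpha_{\rm triv}(N)-x,\,N\big)\le \exp(-x^{-1/\kappa})\qquad\text{for } N^{-c\kappa}\le x\le(\log N)^{-\kappa}. \tag{3}$$

### 3.1 What the landscape predicts

We first extend the stability calculation of Anonymous (2027). The proof is in Appendix A.

**Proposition 1.** *Let $M\ge N$ and $d=\frac23V-\mathcal E$. Almost surely:*

1. *Every failing trajectory has $L\ge\mathcal E$ at all times.*
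2. *If $d<0$, there are no spurious minima, and every trajectory with $R_0\ne0$ retrieves.*
3. *If $d>0$, each minimizer $v^*$ of $L_0$ is a spurious minimum with $\lambda_R=-12d$. The flow from $(R_0,v^*)$ fails whenever $R_0^2\le d/(6V)$.*

The deepest well thus has width at least of order $\sqrt d$ in the teacher direction. If this width were the critical overlap, a random start would fail once $d\gg1/N$. Theorem 1 shows that a data-independent start needs only the overlap $\exp(-d^{-c})$, for $d$ in the stated range.

### 3.2 The overlap integrates the excess loss

Let $\Psi=\log|R|-\frac32(R^2+|v|^2)$, which is always negative. From (1),

$$\frac{d}{d\tau}\log|R|=4V(1-R^2)-12m_2,\qquad L+\frac18\frac{d}{d\tau}(R^2+|v|^2)=V(1-R^2)-m_2 .$$

Eliminating $m_2$ gives the exact identity

$$\dot\Psi=12(L-\mathcal E)-12d+8VR^2 . \tag{4}$$

The overlap is therefore amplified by the factor $\exp\big(12\int(L-\mathcal E)\,d\tau\big)$. If $L-\mathcal E$ decayed like $1/\tau$, this factor would be only a power of time. Theorem 1 needs a slower decay.

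### 3.3 The loss relaxes slowly

**Theorem 2 (Slow relaxation).** *Fix $\alpha_+\ge2$. Let $\frac32\le\alpha\le\alpha_+$, $\log N\le A\le N^c$ and $\epsilon=A^{-1500}$. Fix an initial condition with $R_0^2+|v_0|^2\le4$. Then the event*

$$\mathcal B=\{R(\tau)^2\le A\epsilon\ \text{ and }\ L(\tau)-\mathcal E\le A/\tau\ \text{ for all }0<\tau\le1/\epsilon\}$$

*has probability at most $N^{-1/5}$.*

For the flow on the plane, this says that $\sup_{\tau\le T}\tau(L(\tau)-\mathcal E)$ is at least a power of $T$, for horizons $T$ from $\operatorname{polylog}N$ to a small power of $N$.

The proof assumes that $\mathcal B$ is likely and builds a state below the ground state.

1. Samples with large labels sit in double wells and behave like Ising spins. On $\mathcal B$ they freeze by time $A^3$ (Appendix B).
2. Apart from work on a few samples, the flow up to that time can be reproduced in $\operatorname{poly}(A)$ rounds of matrix–vector products (Appendix C).
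3. A computation that fixes part of its answer in so few rounds leaves some freedom unused. Since $\ell$ is even, this freedom yields exponentially many distant states with the same loss. A small rotation of the data then lowers the loss of one of them (Appendix D).

### 3.4 Proof of Theorem 1

Let $\bar{\mathcal E}_M=\mathbb E\min_{|v|\le20}L_0(v)$. Appendix A proves the following.

**Lemma 1.** *For $M\ge\frac32N$ we have $0\le\bar{\mathcal E}_{M+1}-\bar{\mathcal E}_M\le C/M$, and*

$$\mathbb P\big(|\mathcal E-\bar{\mathcal E}_M|+|V-3|>N^{-1/8}\big)\le CN^{-1/4}.$$

*There is an absolute $\alpha_+$ such that $\bar{\mathcal E}_M\ge2.2$ for $\alpha\ge\alpha_+$. For $1\le\alpha\le1.6$, we have $d\ge0.03$ with probability tending to one, uniformly.*

By Proposition 1, $\alpha_{\rm triv}(N)$ is finite and exceeds $1.6$, and $\bar{\mathcal E}_M\ge2-N^{-1/8}$ at that ratio. Proposition 1 also gives retrieval for $\alpha\ge\alpha_+$.

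Put $\epsilon=(2A)^{-1500}$. Suppose that $\frac32\le\alpha\le\alpha_+$ and $\bar{\mathcal E}_M\ge2-\epsilon$. With probability $1-CN^{-1/4}$, we have $d\le2\epsilon$ and the trajectory has bounded norm, by (6) below. On a failing trajectory, (4) gives

$$\dot\Psi\ge12(L-\mathcal E)-24\epsilon+8Ve^{2\Psi},\qquad L\ge\mathcal E .$$

If $8Ve^{2\Psi}$ ever exceeded $24\epsilon$, then $\Psi$ would tend to $+\infty$, which is impossible. Hence $R^2\le C\epsilon$ at all times. Since $L$ decreases, integration gives

$$12\tau(L(\tau)-\mathcal E)\le-\Psi(0)+24\epsilon\tau\le A+30\qquad(\tau\le1/\epsilon).$$

Failure thus implies $\mathcal B$, with $2A$ in place of $A$. By Theorem 2, it has probability at most $2N^{-1/5}$.

By Lemma 1, $\bar{\mathcal E}_M\ge2-\epsilon$ whenever $\alpha\ge\alpha_{\rm triv}(N)-c\epsilon$. This proves part 1. The ratios with $2-\epsilon\le\bar{\mathcal E}_M\le2-\epsilon/2$ form an interval of length at least $c\epsilon$. There $d\ge\epsilon/3$ with probability $1-CN^{-1/4}$, which proves part 2. We may take $\kappa=1501$. ∎

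## 4 Discussion

Either the two thresholds stay apart in infinite dimension, or they merge no faster than a power of $1/\log N$. In both cases, power-law extrapolation of their difference is invalid. Near trivialization, the critical overlap is governed by the slow descent toward the spurious minima rather than by their local geometry.

We do not decide whether the thresholds merge. Our exponent is very large and not optimized, so (2) identifies the type of correction and is not a numerical estimate. The bound (3) covers only distances below $(\log N)^{-\kappa}$. Extending it to fixed distances would require better control of the largest labels.

**AI use statement.** This paper was produced by an AI system. It contains no numerical experiments.

## References

- Anonymous. Symmetrized phase retrieval: infinite versus finite-size dynamics in learning. Under review, ICLR 2027.
- J. Backhoff-Veraguas, M. Beiglböck, M. Huesmann, S. Källblad. Martingale Benamou–Brenier: a probabilistic perspective. *Ann. Probab.*, 2020.
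- R. Bass. Skorokhod imbedding via stochastic integrals. *Séminaire de Probabilités XVII*, 1983.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- T. Bonnaire, G. Biroli, C. Cammarota. The role of the time-dependent Hessian in high-dimensional optimization. *J. Stat. Mech.*, 2025.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.
- J. Ding, R. Eldan, A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.*, 2015.
- B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.
- A. Maillard, T. Bonnaire, G. Biroli. Topological exploration of high-dimensional empirical risk landscapes. arXiv:2602.17779, 2026.
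- A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.
- A. Montanari, K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.
- A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573, 2026.
- S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani, L. Zdeborová. Complex dynamics in simple neural networks: understanding gradient flow in phase retrieval. *NeurIPS*, 2020.
- M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. *Comm. Pure Appl. Math.*, 2024.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

## A Landscape and concentration

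**Proof of Proposition 1.** The loss is the average of $((RZ\pm h)^2-Z^2)^2$ over samples and signs. Jensen's inequality gives

$$\sqrt L\ge R^2\langle Z^2\rangle+\langle h^2\rangle-\langle Z^2\rangle. \tag{5}$$

Almost surely $X$ is injective, so trajectories are bounded. They converge to critical points by Łojasiewicz's theorem. Optimizing the length of $v$ shows that $\mathcal E\le V-m_2^2/m_4$ for every $v\neq0$.

Write $a=R^2$. A critical point with $a>0$ satisfies $V(1-a)=3m_2$ and $m_4=(1-3a)m_2$. If $v=0$, it is a teacher solution. Otherwise $a<\frac13$ and $L=2m_2=\frac23V(1-a)$, and

$$\mathcal E\le m_2\Big(\frac3{1-a}-\frac1{1-3a}\Big)\le2m_2=L$$

by convexity of $1/x$. Critical points on the plane also have $L\ge\mathcal E$. This proves part 1.

If $d<0$, the last display excludes non-teacher critical points off the plane. Critical points on the plane have $m_2=m_4$, so $\lambda_R=12L-8V>0$. A failing trajectory with $R_0\ne0$ would have $\dot\Psi\ge-12d>0$ forever, which is impossible. This proves part 2.

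If $d>0$, write $L=L_0+(6m_2-2V)a+Va^2$. At $v^*$ the coefficient of $a$ is $6d$. So $v^*$ is a local minimum with $\lambda_R=-12d$. For $a\le\frac13$ and all $v$,

$$L\ge V(1-a)^2-(1-3a)^2(V-\mathcal E)\ge\mathcal E+6da-8Va^2 .$$

At $a=3d/(8V)\le\frac14$, this barrier equals $\mathcal E+\frac98d^2/V$. The stated initial condition has smaller $a$ and loss at most $\mathcal E+\frac{37}{36}d^2/V$, so it cannot cross. ∎

**Proof of Lemma 1.** The loss on $M+1$ samples is the average of its leave-one-out losses, which gives monotonicity. Testing the $M$-sample minimizer on one fresh sample bounds the increment by $C/M$.

With probability $1-C/N$, we have $|Xv|\ge\sqrt M|v|/6$ for all $v$, $\langle Z^2\rangle\le\frac32$ and $V\le4$. By (5), $L_0(v)\le5$ then forces $|v|\le12$, so the restriction $|v|\le20$ is inactive.

At a restricted minimizer $L_0\le V$, so $\langle h^4\rangle\le4V$. Using $|\cdot|_2\le|\cdot|_{4/3}$, the gradient of the restricted minimum in $(X,Z)$ has norm at most $CV^{3/4}M^{-1/4}$. The Gaussian Poincaré inequality bounds its variance by $CM^{-1/2}$. Chebyshev's inequality gives the concentration claim.

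For a standard Gaussian $g$ independent of $Z$, we have $\mathbb E\ell(\sqrt s g,Z)=3s^2-2s+3\ge\frac83$. So for a large constant $b$, the minorant $\min(\ell,b)\mathbf 1_{|Z|\le b}$ has mean at least $\frac52$ for all $s\le400$. It is Lipschitz in $h$. Symmetrization and the contraction inequality give $\bar{\mathcal E}_M\ge\frac52-C/\sqrt\alpha$.

Finally, take the unit vector $v$ along $X^\top Z$. Then $h$ equals $|X^\top Z|\,Z/|Z|^2$ plus a standard Gaussian vector in $Z^\perp$. Hence $m_2^2/m_4=\frac13(1+\frac2{1+\alpha})^2+o(1)$ in probability. This exceeds $1.04$ for $\alpha\le1.6$. ∎

**A regular event.** From now on we are in the setting of Theorem 2. The exponent in $A\le N^c$ is chosen so that every power of $1/\epsilon$ appearing below is at most $N^{1/100}$.

Let $\Gamma=XX^\top/n$, and let $K_0$ be the constant chosen in Appendix B. By Lemma 1 and standard Gaussian estimates, the following hold on an event $\Omega$ of probability $1-CN^{-1/4}$:

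- $\sqrt M|v|/6\le|Xv|\le2\sqrt M|v|$ for all $v$.
- $\Gamma_{\mu\mu}\ge\frac12$ and $\sum_{\nu\ne\mu}\Gamma_{\mu\nu}^4\le C/N$ for all $\mu$.
- $\max_\mu Z_\mu^2\le6A$, $\frac12\le\langle Z^2\rangle\le\frac32$, and at least $cM$ samples have $|Z_\mu|\ge K_0$.
- $|\mathcal E-\bar{\mathcal E}_M|+|V-3|\le N^{-1/8}$, and the initial loss is at most $C$.

Since $L$ decreases, on $\Omega$ we have at all times

$$R^2+|v|^2+\langle h^4\rangle\le C,\qquad |L-L_0|\le CR^2 . \tag{6}$$

## B Fast relaxation freezes the large labels

Define the soft signs $\sigma_\mu(\tau)=[h_\mu(\tau)]_1\mathbf 1_{|Z_\mu|\ge K_0}$.

**Lemma 2.** *On $\Omega\cap\mathcal B$, we have $\langle\sigma(A^3)\,h(1/\epsilon)\rangle\ge c$.*

*Proof.* At a point of the trajectory, let $J=\{\mu:|Z_\mu|\ge K_0,\ |h_\mu|\le1\}$. We first show that

$$|J|/M\le L_0(v)-\mathcal E. \tag{7}$$

Let $\xi$ have independent uniform signs on $J$ and zeros elsewhere, and let $y=\Gamma\xi$. Odd powers of $y$ average to zero, so

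$$\mathbb E_\xi L_0(v+X^\top\xi/n)-L_0(v)=\big\langle(6h^2-2Z^2)\,\mathbb E_\xi y^2+\mathbb E_\xi y^4\big\rangle .$$

Here $\mathbb E_\xi y_\nu^2=\sum_{\mu\in J}\Gamma_{\nu\mu}^2\le C$. Since $\mathbb E_\xi y_\nu^4\le3(\mathbb E_\xi y_\nu^2)^2$, we get $\sum_\nu\mathbb E_\xi y_\nu^4\le C|J|$.

For $\mu\in J$, Cauchy–Schwarz on the off-diagonal terms and (6) give $\sum_\nu h_\nu^2\Gamma_{\nu\mu}^2\le C$. Also $\sum_\nu Z_\nu^2\Gamma_{\nu\mu}^2\ge K_0^2/4$. The display is therefore at most $(C-K_0^2/2)|J|/M$. A large constant $K_0$ gives (7).

On $\mathcal B$, (6) and (7) give $|J|/M\le CA/\tau$. Only the soft signs in $J$ move, so

$$\langle|\dot\sigma|\rangle\le C|\dot v|\sqrt{A/\tau}.$$

The dissipation between times $\tau$ and $1/\epsilon$ is $\int|\dot v|^2\le L(\tau)-L(1/\epsilon)\le CA/\tau$. By Cauchy–Schwarz, the integral of $\langle|\dot\sigma|\rangle$ over $[\tau,\min(2\tau,1/\epsilon)]$ is at most $CA/\sqrt\tau$. Summing dyadically from $\tau=A^3$ gives

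$$\langle|\sigma(A^3)-\sigma(1/\epsilon)|\rangle\le CA^{-1/2}.$$

At time $1/\epsilon$ we have $\langle\sigma h\rangle\ge c-|J|/M$ and $|J|/M\le CA\epsilon$. Since $|\sigma_\mu|\le1$ and $\langle h^2\rangle\le C$, the claim follows. ∎

## C Reproducing the flow in few rounds

A *query procedure* starts from $Z$, a unit vector $u_0$ independent of the data, and $Xu_0$. It adaptively chooses vectors $f\in\mathbb R^M$ and receives $X^\top f$ and $XX^\top f$. It thus knows $Xv$ for every $v$ in the span of $u_0$ and the answers $X^\top f$. Its output lies in that span. Computation between queries is unrestricted.

Queries are grouped into rounds. A query is *scheduled* if it is determined at the start of its round. In this appendix we take $v_0\in\mathbb Ru_0$.

**Lemma 3.** *Let $A\le T\le N^{1/100}$. There is a family of at most $\exp(N^{2/3})$ procedures, each making at most $N^{2/3}$ queries in at most $CT^{20}$ rounds, with the following property. On $\Omega$, at least one of them outputs $v(T)$ to within $N^{-2}$, and all of its unscheduled queries are supported on a common set of at most $CT^{-4}M$ samples.*

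The unscheduled queries handle the few outputs $h_\mu$ that might become large and make the flow stiff.

*Proof.* Put $p=\lceil T^3\rceil$ and $\Theta=T^4$. Call a quantity *negligible* if it is at most $N^C2^{-p}$.

**Polynomial approximation.** Consider the complex neighborhood $|v-v(\tau)|\le N^{-1/4}$, $|R-R(\tau)|\le1$. There (6) gives $|h|_6\le|h|_4\le CN^{1/4}$, so $|\dot v|\le CN^{1/4}$ and $|\dot R|\le C$. The flow is therefore holomorphic, with these bounds, on a disc of radius $cN^{-1/2}$ around each time.

Divide time into *cells* of length $\eta=c'N^{-1/2}$, with $c'$ small. Let $\Pi$ be the $L^2$ projection onto functions that are polynomials of degree less than $p$ on each cell. By Cauchy's estimates, $\dot v$ and $R^2$ differ negligibly from such functions.

Round the coefficients for $R^2$, in the rescaled cell variable, to multiples of $2^{-p}$. This gives a function $\hat a$ on $[0,T+1]$ from a list of at most $\exp(CT\sqrt Np^2)$ candidates. The family has one procedure per candidate, and we analyze the correct one.

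Define

$$\psi_b(x)=3\int_0^x\min(y^2,b^2)\,dy,\qquad U_b(v)=4\Big\langle\int_0^{h}\psi_b\Big\rangle,\qquad D=\frac4M(1-3\hat a)X^\top\operatorname{diag}(Z^2)X .$$

Let $\Theta'=CN^{1/4}$ bound all $|h_\mu|$ along the flow. Both $U_{\Theta'}$ and $U_{\Theta'}-U_\Theta$ are convex and lie in $[0,\langle h^4\rangle]$. For small $c'$, their gradients are $(2\eta)^{-1}$-Lipschitz. Also $\nabla U_\Theta$ is $C\Theta^2$-Lipschitz, and $\|D\|\le CA$. The path $\bar v=v_0+\int\Pi\dot v$ differs negligibly from the flow and satisfies

$$\dot{\bar v}=\Pi\big[-\nabla U_{\Theta'}(\bar v)+D\bar v+\text{negligible}\big]. \tag{8}$$

**Stability.** Let $U$ be either of these two convex functions. Take two solutions of $\dot v=\Pi[-\nabla U(v)+F]$ on a cell, whose forcings $F$ differ by at most $\zeta$. Their difference $z$ satisfies

$$\sup|z|\le2|z_{\rm start}|+2\eta\zeta,\qquad |z_{\rm end}|\le|z_{\rm start}|+3\eta\zeta. \tag{9}$$

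To see this, let $g$ be the difference of the gradients and use $L^2$ norms on the cell. We have $\|\dot z\|\le\|g\|+\sqrt\eta\,\zeta$ and $|g|\le|z|/(2\eta)$, which give the first bound. Convexity and smoothness give $z\cdot g\ge2\eta|g|^2$. Also $\|z-\Pi z\|\le\eta\|\dot z\|$. Hence

$$\tfrac12\big(|z_{\rm end}|^2-|z_{\rm start}|^2\big)\le\eta\zeta\sup|z|-2\eta\|g\|^2+\eta\|g\|\big(\|g\|+\sqrt\eta\,\zeta\big)\le\eta\zeta\sup|z|+\tfrac14\eta^2\zeta^2,$$

which gives the second bound. Since $\Pi\dot v=\dot v$, any such solution also satisfies, over any union of consecutive cells,

$$\int|\dot v|^2\le2U(v_{\rm start})+\int|F|^2. \tag{10}$$

**The procedure.** Group the cells into *windows* of length $\Delta\in[\frac12\Theta^{-4},\Theta^{-4}]$. On each window, let $v^0$ be the constant path at the current point. Round $r=1,\dots,p$ solves, from that point,

$$\dot v^r=\Pi\big[-\nabla(U_{\Theta'}-U_\Theta)(v^r)-\nabla U_\Theta(v^{r-1})+Dv^{r-1}\big].$$

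The terms in $v^{r-1}$ take $p$ scheduled queries per cell. On each cell, the right side is a $\frac12$-contraction of $\dot v^r$ in $L^2$. We apply it $p$ times, starting from zero, at a cost of $p$ unscheduled queries each time. The residual forcing is negligible. Each of these inner iterates has derivative at most four times that of the last one in $L^2$ norm. We keep $v^p$ and pass to the next window. In total there are $CT^{20}$ rounds and $CT^{10}\sqrt N$ queries.

Suppose a window starts within $N^{-2}$ of the flow. By induction on $r$, (10) gives $\int|\dot v^r|^2\le C$, and (9) gives

$$\sup|v^{r+1}-v^r|\le C\Delta\Theta^2\sup|v^r-v^{r-1}|+\text{negligible}.$$

Since $C\Delta\Theta^2\le\frac12$, the retained path satisfies (8). Compare it with $\bar v$ using (9) with $U=U_{\Theta'}$. By Gronwall's inequality, their distance is at most $e^{CAT}$ times a negligible quantity, which is far below $N^{-2}$. This closes the induction over windows.

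**Supports.** Any path $u$ on an interval $I$ satisfies

$$\sum_\mu\sup_I\big|(Xu)_\mu-(Xu_{\rm start})_\mu\big|^2\le4M|I|\int_I|\dot u|^2 .$$

Apply this to the flow on $[0,T+1]$, to each $v^r$ on its window, and to each inner iterate on its cell. Since $p\eta\le\Delta$, the right sides sum to at most $CpTM$.

An unscheduled query involves sample $\mu$ only if some inner iterate has $|h_\mu|>\Theta$. Such a sample contributes at least $c\Theta^2$ to these sums or to $|Xv_0|^2$. There are at most $CpTM/\Theta^2\le CT^{-4}M$ such samples. ∎

## D The representative sample and the proof of Theorem 2

We describe the output of a procedure by one controlled Brownian motion. This follows the stochastic-control description of message passing by Montanari & Zhou (2024; 2026), and independent work of Huang, Sellke and Sun reported there. Our constraints bound the remaining variance of the control rather than its instantaneous rate.

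Put $\gamma=M/n$. For random variables, $\|\cdot\|$ is the $L^2$ norm. A *plan* consists of:

- a length $s\in[c,150]$ and a filtration $(\mathcal F_q)_{0\le q\le s}$ carrying a Brownian motion $B$;
- an $\mathcal F_0$-measurable standard Gaussian $Z$;
- an $\mathcal F_s$-measurable control $Y$ with $|Y|\le2A$.

Its output is $H=B_s+Y$ and its *loss* is $\mathbb E\ell(H,Z)$. Write $Y_q=\mathbb E[Y|\mathcal F_q]$. We add an initial time $0^-$, numerically zero, with $\mathcal F_{0^-}=\sigma(Z)$ and $Y_{0^-}=0$. The plan is *centered* if $\mathbb E[Y|Z]=0$. Its *slack* is

$$S(q)=s-q-\gamma\|Y-Y_q\|^2 .$$

By orthogonality,

$$S(q')=S(q)-(q'-q)+\gamma\|Y_{q'}-Y_q\|^2\qquad(q\le q'). \tag{11}$$

Let $m=\lceil1/\epsilon\rceil$. The plan is *admissible* if $S\ge0$ on the grid $q_{-1}=0^-$, $q_i=is/m$ for $0\le i\le m$. Clipping $Y$ does not increase its second moment or its conditional variances, so it never decreases $S$.

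### D.1 From the flow to a plan

We use the standard Gaussian conditioning argument (Bolthausen, 2014; Braverman et al., 2020). Discard redundant queries, orthonormalize the rest, and pad them to a sequence $f_1,\dots,f_K$, with $K\le2N^{2/3}$. Let $\chi_ju_j$, with $\chi_j>0$ and $|u_j|=1$, be the part of $X^\top f_j$ orthogonal to $u_0,\dots,u_{j-1}$.

By induction, the block of $X$ orthogonal to all queried directions remains standard Gaussian given the past. Hence $\chi_j^2$ is chi-squared with $n-j$ degrees of freedom, and

$$Xu_j=g_j+\chi_jf_j-\sum_{i\le j}(f_i\cdot g_j)f_i,\qquad Xu_0=g_0 .$$

Here $g_j$ is standard Gaussian in $\mathbb R^M$, and its components along $f_1,\dots,f_j$ are independent auxiliary Gaussians. Let $\mathcal G_j$ be the history through step $j$, including the choice of $f_{j+1}$, with $\mathcal G_{-1}=\sigma(Z)$. Then $g_j$ is independent of $\mathcal G_{j-1}$.

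Apply concentration to the $\chi_j$ and to the norm of the triangular Gaussian matrix $(f_i\cdot g_j)$. With probability $1-e^{-x}$, for all coefficient vectors $\omega$,

$$X\sum_{j\ge0}\omega_ju_j=\sum_{j\ge0}\omega_jg_j+\sqrt n\sum_{j\ge1}\omega_jf_j+\mathrm{err},\qquad|\mathrm{err}|\le C\sqrt{K+x}\,|\omega|, \tag{12}$$

and the error lies in the span of the $f_j$.

**Lemma 4.** *If $\mathbb P(\mathcal B)>N^{-1/5}$, there is a centered admissible plan with $|Y|\le A$, loss at most $\bar{\mathcal E}_M+CA\epsilon$, and slack at least $A^{-61}$ at some grid point.*

*Proof.* **Fixing the discrete data.** Run a procedure of Lemma 3 with $T=A^3$, and then one with $T=1/\epsilon$. Some fixed pair succeeds on a subset of $\Omega\cap\mathcal B$ of probability at least $\exp(-3N^{2/3})$. We may also require (12) there with $x=N^{0.7}$, losing at most half of this probability.

The first procedure has $k\le CA^{60}$ rounds. Its unscheduled queries are supported on a set $\mathcal R$ of at most $CA^{-12}M$ samples. We record three kinds of data.

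1. For $r\le k$, the number $j_r$ of non-redundant queries made by the end of round $r$. Set $j_0=0$.
2. The coefficients $\omega_j$ of the final output, rounded to odd multiples of $N^{-2}$. Write $\hat h=X\sum_j\omega_ju_j$ and $y^{j}=\sqrt n\sum_{1\le i\le j}\omega_if_i$.
3. For $r\le k$, an index defined as follows. Outside $\mathcal R$, the vector $y^{j_r}$ agrees with a vector in the span of the scheduled queries of rounds $1,\dots,r$. That span is known at the start of round $r$. Clip its vectors at $A$ and round their entries to multiples of $1/N$. By counting faces of a hyperplane arrangement, this produces a list of at most $(CAMN)^K$ vectors. Record the index of one that matches $[y^{j_r}]_A$ outside $\mathcal R$ to within $1/N$.

There are at most $\exp(CkK\log N)$ possible records. So the record is constant on a sub-event $E$ with $\mathbb P(E)\ge\exp(-N^{0.7})$. We work under $\mathbb Q=\mathbb P(\cdot|E)$.

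**The plan.** Talagrand's (1996) inequality bounds the squared Wasserstein distance from a law to the standard Gaussian by twice its relative entropy. Apply it to the conditional laws of $Z,g_0,g_1,\dots$ in turn, and use the chain rule for entropy. Optimal transport maps give adapted vectors $\tilde Z,\tilde g_0,\tilde g_1,\dots$, each standard Gaussian and independent of the preceding history under $\mathbb Q$, with

$$\mathbb E_{\mathbb Q}\Big[|Z-\tilde Z|^2+\sum_j|g_j-\tilde g_j|^2\Big]\le2N^{0.7}.$$

Draw an independent uniform sample index $\mu$ and an independent uniform sign $\xi$. Set

$$s_j=\sum_{i\le j}\omega_i^2,\qquad B_{s_j}=\xi\sum_{i\le j}\omega_i\tilde g_{i\mu},\qquad Y^{j}=\xi y^j_\mu,$$

with $s_{-1}=0$ and $s=s_K$. Fill in $B$ by independent Brownian bridges. For $s_j\le q<s_{j+1}$, and for $j=K$, $q=s$, let $\mathcal F_q$ be generated by $\mathcal G_j$, $\mu$, $\xi$ and $B$ up to time $q$. The plan has label $\tilde Z_\mu$ and control $Y=[Y^*]_A$, where $Y^*=Y^K$. The sign $\xi$ makes it centered.

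Let $S^*\le S$ be the slack of $Y^*$. The variable $Y^j$ is known at time $s_{j-1}$. Orthonormality of the $f_i$ gives $\gamma\|Y^*-Y^j\|^2=s-s_j$. Therefore $S^*\ge0$ everywhere, and

$$S^*(0^-)=s_0,\qquad S^*(s_j)=\gamma\|Y^*_{s_j}-Y^j\|^2,\qquad s_j=s_0+\gamma\|Y^j\|^2. \tag{13}$$

By (12) and the transport bound,

$$\|B_s+Y^*-\xi\hat h_\mu\|+\|Z_\mu-\tilde Z_\mu\|\le CN^{-0.15}. \tag{14}$$

Except with probability $e^{-cA^2}$, we have $|B_s|+|Z_\mu|\le A$. On that event, replacing $\xi\hat h_\mu$ by $B_s+[\xi\hat h_\mu-B_s]_A$ does not increase $\ell$. Since $\ell$ is even, (14) bounds the loss of the plan by

$$\mathbb E_{\mathbb Q}\langle\ell(\hat h,Z)\rangle+CA^3N^{-0.15}\le\bar{\mathcal E}_M+CA\epsilon.$$

The final output has $L_0\le5$, so $s\le144$.

**The slack.** Let $\delta=\sup_qS(q)$, including $q=0^-$. Then $\|Y^*-Y\|^2\le\|Y^*\|^2-\|Y\|^2\le\delta$. By (13),

$$\|Y_{s_j}-Y^j\|\le2\sqrt\delta\qquad\text{for all }j. \tag{15}$$

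Write $t_r=s_{j_r}$. The soft signs of the first output are known at time $t_k$. So Lemma 2 and (14) give $\|B_{t_k}+Y^*_{t_k}\|\ge c$. In particular $s\ge c$. By (13) and (15),

$$c\le\sqrt\delta+\|Y_{t_k}\|. \tag{16}$$

Let $\Delta_r=Y_{t_r}-Y_{t_{r-1}}$ and $O=\{\mu\in\mathcal R\}$. By (15) and the third record, there is an $\mathcal F_{t_{r-1}}$-measurable $P$ with

$$\|(\Delta_r-P)\mathbf 1_{O^c}\|\le\beta:=2\sqrt\delta+1/N.$$

Multiply $\Delta_r$ and $P$ by the indicator of $\{\mathbb Q(O|\mathcal F_{t_{r-1}})\le\frac12\}$, and call the results $\Delta'$ and $P'$. Then $\|P'\mathbf 1_O\|\le\|P'\mathbf 1_{O^c}\|\le\|\Delta'\|+\beta$. Since $\Delta'$ is a martingale increment,

$$\|\Delta'\|^2=\mathbb E[\Delta'(\Delta'-P')]\le\beta\|\Delta'\|+\|\Delta_r\mathbf 1_O\|\,(2\|\Delta'\|+\beta).$$

It follows that $\|\Delta_r\|\le\beta+4\|\Delta_r\mathbf 1_{O'}\|$, where $O'=O\cup\{\max_r\mathbb Q(O|\mathcal F_{t_r})>\frac12\}$.

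Doob's inequality gives $\mathbb Q(O')\le CA^{-12}$. Burkholder's inequality gives $\mathbb E(\sum_r\Delta_r^2)^2\le CA^4$. Summing over $r$ and using Cauchy–Schwarz,

$$\|Y_{t_k}\|^2\le4\delta+2k\beta^2+CA^{-4}.$$

With (16), this forces $\delta\ge c/k$. By (11), moving to the next grid point loses at most $s/m$ of slack. ∎

### D.2 Moving slack to the initial time

This step uses the martingale of Bass (1983), whose optimality property is due to Backhoff-Veraguas et al. (2020).

**Lemma 5.** *Given a plan as in Lemma 4, there is an admissible plan with $S(0^-)\ge A^{-340}$ whose loss is larger by at most $1/N$.*

*Proof.* Let $\delta=A^{-61}$ and $S(q_*)\ge\delta$. We may assume $S(0^-)\le\delta/2$. Since $S(s)=0$, there are nearest grid points $a$ before $q_*$ and $b$ after $q_*$ at which $S\le\delta/2$. By (11), $b-a\ge\delta/2$.

Let $W=B_b-B_a$ and $\Xi=W+Y_b-Y_a$. Then $\mathbb E[\Xi|\mathcal F_a]=0$; for $a=0^-$ this uses centering. By the conditional quantile transform, randomized at atoms, we can write $\Xi=F(\tilde W)$. Here $F$ is an $\mathcal F_a$-measurable nondecreasing function, and $\tilde W\sim\mathcal N(0,b-a)$ is independent of $\mathcal F_a$.

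**The coupling of $\Xi$ and $W$ is far from monotone.** Let $\lambda=(q_*-a)/(b-a)$. The Hermite expansion of $F(W)-W$ in $W$ has no constant term, so

$$\big\|\mathbb E[F(W)-W\,|\,\mathcal F_{q_*}]\big\|^2\le\lambda\|F(W)-W\|^2 .$$

Substituting in (11) gives

$$S(q_*)\le(1-\lambda)S(a)+\lambda S(b)+C\|F(W)-\Xi\|.$$

Hence $\|F(W)-\Xi\|\ge c\delta$.

Let $E_x$ be the event that exactly one of $F(W)$ and $\Xi$ exceeds $x$. These two variables have the same law, and they lie in $[-3A,3A]$ up to Gaussian tails of size $e^{-cA^2}$. So $\int_{-3A}^{3A}\mathbb P(E_x)\,dx\ge c\delta^2/A$.

Let $z_x$ be the point where $F$ crosses $x$. Since $W$ and $\tilde W$ have the same law given $\mathcal F_a$,

$$G:=\|\Xi-W\|^2-\|\Xi-\tilde W\|^2=2\,\mathbb E\big[W(F(W)-F(\tilde W))\big]=2\int\mathbb E\big[|W-z_x|\mathbf 1_{E_x}\big]dx .$$

The conditional density of $W$ is at most $C/\sqrt\delta$, so the integrand is at least $c\sqrt\delta\,\mathbb P(E_x)^2$. By Cauchy–Schwarz, $G\ge c\delta^{9/2}A^{-3}$.

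**Rearrangement.** Replace the increments of $B$ on $[a,b]$ by an independent Brownian bridge with total increment $\tilde W$. During this interval reveal only the new path. At time $b$ reveal all of $\mathcal F_b$. Set $\tilde Y=Y+W-\tilde W$, so that $H$ is unchanged.

The new slack equals $S+\gamma G$ up to time $a$, and equals $S$ from time $b$ on. In between it is at least $-s$, by (11), while the old slack exceeds $\delta/2$ at every grid point there.

Use the new plan with probability $\delta/(4s)$ and the old plan otherwise, tossing the coin at time $0$. Slack is linear under this mixture. So the mixture has nonnegative slack on the grid, and $S(0^-)\ge c\delta G\ge A^{-340}$. Finally, clip the control at $2A$. This changes the loss by at most $e^{-cA^2}$. ∎

### D.3 Initial slack lowers the ground state

The last step adapts the perturbation argument that limits the size of the set of near-maximizers of a Gaussian field (Ding et al., 2015).

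**Lemma 6.** *An admissible plan with $S(0^-)\ge\rho:=A^{-340}$ has loss at least $\bar{\mathcal E}_M+A^{-700}$.*

*Proof.* Let $e$ be the loss of the plan, and let $\phi(h,Z)=h(h^2-Z^2)$.

**The force does not vanish.** Let $\operatorname{dist}$ denote the distance to $\{0,\pm Z\}$, and take a grid point $q=s-r$. Given $\mathcal F_q$, the variable $B_s+Y_q$ is Gaussian with variance $r$. For each $Z\ne0$ and a standard Gaussian $g$,

$$r^{-1}\inf_x\mathbb E_g\operatorname{dist}(x+\sqrt r g)^2\to1\qquad(r\to0).$$

Choose $r$ comparable to a small absolute constant. Fatou's lemma and admissibility give

$$\|\operatorname{dist}(H)\|\ge0.9\sqrt r-\sqrt{r/\gamma}\ge c,$$

because $\gamma\ge\frac32$. Since $|\phi|\ge\operatorname{dist}^3$, we get $\mathbb E\phi(H,Z)^2\ge c$.

**Realizing the plan.** For $0\le i\le m$, set $D_i=Y_{q_i}-Y_{q_{i-1}}+\epsilon^2\xi_i$, where $\xi_i$ is an independent sign revealed at time $q_i$. These variables are orthogonal, with $|D_i|\le5A$ and $\|D_i\|\ge\epsilon^2$. Define

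$$b_{-1}=0,\qquad b_0=S(0^-)+s/m,\qquad b_{i+1}=b_i+\gamma\|D_i\|^2 .$$

By (11), $b_i\ge S(q_{i-1})+q_i\ge q_i$ for $0\le i\le m$, and $s\le b_{m+1}\le s+C\epsilon$.

Extend $B$ beyond time $s$, and put $\omega_j=\sqrt{b_j-b_{j-1}}$ and $g_j=(B_{b_j}-B_{b_{j-1}})/\omega_j$. In the sequence

$$Z,\ g_0,\ D_0,\ g_1,\ \dots,\ D_m,\ g_{m+1},$$

each $g_j$ is a standard Gaussian independent of its predecessors.

A randomized procedure can therefore generate $M$ independent copies of this sequence. It starts from a uniformly random $u_0$ and takes the vectors $g_j$ of (12). It samples each coordinate of $D_i$ from its conditional law given that row's earlier entries, and then queries the vector $D_i$.

The following hold with probability $1-N^{-2}$. By Hoeffding's inequality, the Gram matrix of the vectors $D_i/(\sqrt M\|D_i\|)$ is within $\epsilon^{-C}N^{-1/2}$ of the identity. So $f_{i+1}$ agrees with the $i$-th of these vectors entrywise, to within $\epsilon^{-C}/N$. Apply (12) with $x=3\log N$ to $v=\sum_j\omega_ju_j$. The error lies in the span of the $f_j$, so its entries are at most $\epsilon^{-C}N^{-1/2}$.

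Thus $Xv$ agrees entrywise, to within $C\epsilon$, with $M$ independent copies of $B_{b_{m+1}}+Y$. By Hoeffding's inequality again,

$$|v|^2=b_{m+1},\qquad |Xv|_\infty\le4A,\qquad\langle\phi^2\rangle\ge c,\qquad L_0(v)\le e+CA^3\sqrt\epsilon. \tag{17}$$

Moreover $v\cdot u_0\ge\sqrt\rho$.

**Counting states.** The set of vectors satisfying (17) depends only on $(X,Z)$, which is independent of $u_0$. With probability $1-C/N$ over the data, $\max_\mu Z_\mu^2\le6A$, and for at least half of all $u_0$ this set contains a vector with $v\cdot u_0\ge\sqrt\rho$. Fix such data.

Take a maximal subset whose distinct points satisfy $|v\pm v'|\ge\sqrt\rho/2$. For half of all $u_0$, one of its points has $|v\cdot u_0|\ge\sqrt\rho/2$. Any single point does so with probability at most $2e^{-c\rho N}$. So we can choose such a separated set $\mathcal P$ with $\log|\mathcal P|$ comparable to $\rho N$.

**Rotating the data.** Let $X'$ be an independent copy of $X$. Write $\phi_v=\phi(Xv,Z)$ and $G_v=\phi_v\cdot X'v$. For distinct $v,v'\in\mathcal P$,

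$$\|G_v-G_{v'}\|\ge|\phi_v|\operatorname{dist}(v,\mathbb Rv')\ge c\sqrt{\rho M}.$$

Sudakov's inequality gives $\mathbb E\min_{\mathcal P}G_v\le-c\rho M$.

Draw $v\in\mathcal P$ with probability proportional to $e^{-\lambda G_v}$, where $\lambda$ is a large constant. Averaging over $v$ and $X'$,

$$\mathbb E\,G_v\le\mathbb E\min_{\mathcal P}G_v+\lambda^{-1}\log|\mathcal P|\le-c\rho M .$$

Let $y=X'v$. The entries of each $\phi_v$ are at most $CA^3$. Gaussian integration by parts in row $\mu$ of $X'$ gives

$$\mathbb Ey_\mu^4\le C\,\mathbb Ey_\mu^2+CA^3\,\mathbb E|y_\mu|^3,$$

so $\mathbb Ey_\mu^4\le CA^{12}$.

For $0<\theta\le1$, the matrix $(X+\theta X')/\sqrt{1+\theta^2}$ has the law of $X$. Evaluate its loss at $\sqrt{1+\theta^2}\,v$, which has norm at most $20$. We have

$$\ell(h+\theta y,Z)\le\ell(h,Z)+4\theta\phi y+CA^2\theta^2(1+y^4).$$

On the exceptional data, the minimum is at most $V$. Taking expectations,

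$$\bar{\mathcal E}_M\le e+CA^3\sqrt\epsilon-c\rho\theta+CA^{14}\theta^2+CN^{-1/2}.$$

Choose $\theta$ to be a small multiple of $\rho A^{-14}$. The gain is then $cA^{-694}$, while $A^3\sqrt\epsilon=A^{-747}$. ∎

**Proof of Theorem 2.** Suppose $\mathbb P(\mathcal B)>N^{-1/5}$. Lemmas 4 and 5 give an admissible plan with $S(0^-)\ge A^{-340}$ and loss at most $\bar{\mathcal E}_M+CA^{-1499}$. This contradicts Lemma 6. ∎
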